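# Performatively Optimal Policies without Regularizer Dominance: A Staircase of Deployment Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative reinforcement learning, deploying a policy changes the environment in which it is scored. Convergence to a performatively optimal (PO) policy is known when an entropy regularizer dominates this change. Otherwise the existing guarantees leave a constant bias. We show that **dominance is not needed**. For every regularization strength, an $\epsilon$-PO policy can be found with
$$\widetilde{\mathcal O}\big(\min\{|\mathcal A|\,\epsilon^{-k/2},\ \epsilon^{-\max\{1,k/2\}}\}\big)$$
deployments, where the integer $k$ is a step function of the ratio of environmental shift to regularization. The second bound does not depend on the number of actions $|\mathcal A|$. The key fact is that entropy fails to dominate only on a few heavily played actions, and pinning their probabilities restores gradient dominance. When the shift comes mainly from the curvature of the reward, both exponents are exactly optimal. Quadratic regularization behaves differently: just past its threshold, exponentially many deployments in $|\mathcal A|$ are necessary.

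## 1 Introduction

A recommender system changes the habits of its users, and so changes the process it is trying to control. Mandal et al. (2023) model this by letting the transition kernel and the reward depend on the deployed policy. Most work on their model seeks a *performatively stable* policy, which is a best response to the environment it induces. A *performatively optimal* (PO) policy instead has the highest value once its own effect is counted.

Chen and Huang (2025) gave a convergent algorithm for the PO policy of the entropy-regularized problem. They require the regularization strength $\lambda$ to dominate the environmental shift, and their bound has an additive bias when this fails. Increasing $\lambda$ is a poor remedy, since it distorts the objective. For strongly policy-dependent transitions, their condition fails at every $\lambda$.

One might expect the problem to become a general nonconvex search in $|\mathcal S|(|\mathcal A|-1)$ dimensions at that point. However, their analysis combines two different geometries. The shift is bounded in the Euclidean norm, while the curvature of entropy at an action is $1/\pi(a|s)$, which is large for all but a few actions. This suggests the following question.

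> **Q:** *When the entropy regularizer does not dominate, how many deployments does a PO policy cost, and does the number of actions matter?*

### 1.1 Our Contributions

- **Gradient dominance after pinning.** Fixing at most $j$ large coordinates of a distribution raises the Euclidean strong convexity of negative entropy from $2$ to $j+2$. Hence gradient dominance holds, for any environmental shift, once $k$ probabilities are pinned (Section 3.2).

- **Two-sided policy bounds.** One deployment determines every entry of every PO policy up to a factor independent of $|\mathcal A|$. This gives a shortlist of actions to pin. As a consequence, the set of PO policies has dimension at most $k$ (Section 3.3).

- **An algorithm for every $\lambda>0$.** We refine the pinned probabilities along a tree and reuse coarse measurements for rarely played actions. This attains the bound in the abstract, with constants independent of $|\mathcal A|$ and of the smallest action probability (Section 4).

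- **Lower bounds.** For curvature-driven shifts, every step of the staircase is necessary, and so is the exponent $1$ in a bound independent of $|\mathcal A|$ (Section 5).

Finally, Appendix H shows that these results fail for the quadratic regularizer used in earlier work.

## 2 Preliminary: Performative Reinforcement Learning

### 2.1 Problem Formulation

Let $n=|\mathcal S|$ and $A=|\mathcal A|\ge2$. Write $\Pi$ for the policy space, $\pi_s=\pi(\cdot|s)$, and $u$ for the uniform policy or any of its rows. Deploying $\pi$ induces a kernel $p_\pi$ and a reward $r_\pi\in[0,1]^{nA}$. The initial distribution $\rho$ and the discount $\gamma\in(0,1)$ are fixed.

Let $d_\pi(s,a)=d_\pi(s)\pi(a|s)$ be the normalized discounted occupancy measure of $\pi$ under $p_\pi$. With $H$ denoting Shannon entropy, define
$$v_\pi(s)=\sum_a\pi(a|s)\big[r_\pi(s,a)+\gamma\langle p_\pi(\cdot|s,a),v_\pi\rangle\big]+\lambda H(\pi_s),$$
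$$V(\pi)=\langle\rho,v_\pi\rangle=\frac1{1-\gamma}\sum_sd_\pi(s)\big[\langle\pi_s,r_\pi(s,\cdot)\rangle+\lambda H(\pi_s)\big].\tag{1}$$

**Definition 1.** A policy $\pi$ is *$\epsilon$-PO* if $V(\pi)\ge\max_\Pi V-\epsilon$, and *PO* if this holds with $\epsilon=0$.

We use the normalization $U=(1-\gamma)V/\lambda$ and $\bar\epsilon=(1-\gamma)\epsilon/\lambda$. The norm $\|\cdot\|$ is Euclidean. Gradients with respect to a policy are taken in $\mathcal L_0=\{\delta:\sum_a\delta(s,a)=0\ \forall s\}$.

**Assumption 1 (Sensitivity).** The maps $\pi\mapsto p_\pi$ and $\pi\mapsto r_\pi$ are $\epsilon_p$- and $\epsilon_r$-Lipschitz.

**Assumption 2 (Smoothness).** Each entry of $p_\pi$ has an $S_p$-Lipschitz gradient, and each entry of $r_\pi$ has an $S_r$-Lipschitz gradient.

**Assumption 3 (Coverage).** $d_\pi(s)\ge D>0$ for all $\pi$ and $s$. In particular, $n\le1/D$.

These are the assumptions of Chen and Huang (2025), except that they impose coverage under all kernels. As in exact repeated retraining (Mandal et al., 2023), a **deployment** of $\pi$ reveals $(p_\pi,r_\pi)$. It reveals no derivatives. The learner knows $\rho,\gamma,\lambda$ and the constants above.

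### 2.2 Existing Results under Regularizer Dominance

Chen and Huang (2025) define a constant $\mu$, equal to $D\lambda/(1-\gamma)$ minus terms that measure the shift. If $\mu\ge0$, their Frank–Wolfe method finds an $\epsilon$-PO policy with $\widetilde{\mathcal O}(\epsilon^{-4})$ policy evaluations. The prefactor is polynomial in $1/\pi_{\min}$, where $\pi_{\min}\le A^{-1/(1-\gamma)}e^{-1/(\lambda(1-\gamma))}$. If $\mu<0$, the guarantee has the bias $|\mu|n$.

## 3 Entropy Regularization beyond Dominance

### 3.1 Measuring the Environmental Shift

Define
$$W=\frac{1+\min\{1/D,\lambda\log A\}}{1-\gamma},\qquad\epsilon_q=\epsilon_r+\tfrac\gamma2\sqrt n\,W\epsilon_p,\qquad S_q=S_r+\tfrac\gamma2nWS_p,$$
$$\alpha=\frac{\epsilon_q}{\lambda D(1-\gamma)},\qquad\beta=\frac{S_q}\lambda+4\gamma\sqrt n\,\epsilon_p\alpha .$$
Fix any $\kappa>0$ such that
$$\theta:=1-\frac\beta\kappa-\frac{4\alpha}{\sqrt\kappa}>0.\tag{2}$$
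This places no restriction on the problem. Every $\kappa\ge4\beta+256\alpha^2$ gives $\theta\ge1/2$, and $\kappa$ can be chosen independently of $A$. Our exponent is
$$k=k(\kappa):=\max_d\sum_s\Big(\Big\lceil\frac\kappa{d(s)}\Big\rceil-2\Big)_+\le\frac{n\kappa}D,\tag{3}$$
where $d$ ranges over distributions on $\mathcal S$ with all entries at least $D$.

We call a constant *moderate* if it is at most $\big(2e^{\sqrt\kappa}/(\theta D)\big)^{c}$ for an absolute constant $c$. The letter $C$ denotes moderate constants. Note that $n,k,\kappa,\beta$ and $e^{\alpha}$ are moderate.

For policies $\pi$ and $x$, put
$$q_\pi^x(s,a)=r_x(s,a)+\gamma\langle p_x(\cdot|s,a),v_\pi\rangle,\qquad\phi_\pi(x)=\sum_{s,a}d_\pi(s,a)q^x_\pi(s,a),\qquad g_\pi=\nabla\phi_\pi(\pi).$$
For a policy $\pi$ with positive entries, define
$$G_\pi(s,a)=\frac1\lambda\Big(q_\pi^\pi(s,a)+\frac{g_\pi(s,a)}{d_\pi(s)}\Big)-\log\pi(a|s).\tag{4}$$
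Up to a constant in each row, $d_\pi(s)G_\pi(s,a)$ is the gradient of $U$. Finally, let $\Pi^\circ=\{\pi:\lambda\,{\rm KL}(\pi_s\|u)\le1/D\ \forall s\}$.

### 3.2 Gradient Dominance after Pinning

**Definition 2.** Let $j\ge0$ be an integer. A *$(j,h)$-box* is specified by a set $T$ of at most $j$ *pinned* actions and, for each $a\in T$, a closed interval $I_a\subset[\frac1{j+2},\infty)$ of length $h$. It consists of the distributions $y$ on $\mathcal A$ such that

- $y_a\in I_a$ for all $a\in T$, and
- if $|T|<j$, then $y_a\le\frac1{j+2}$ for all $a\notin T$.

Every distribution lies in such a box: pin the coordinates exceeding $\frac1{j+2}$, stopping after $j$ of them. For a PO policy $\pi^*$, let $j_s^*=(\lceil\kappa/d_{\pi^*}(s)\rceil-2)_+$. Then $\sum_sj^*_s\le k$.

**Theorem 1 (Pinned gradient dominance).** *Let $\pi^*$ be PO and let $\pi\in\Pi^\circ$ be positive. Suppose that for each $s$, the rows $\pi_s$ and $\pi_s^*$ lie in a common $(j_s^*,h)$-box. Then*
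$$U(\pi^*)-U(\pi)\le\sum_sd_{\pi^*}(s)\Big[\langle G_\pi(s,\cdot),\pi_s^*-\pi_s\rangle-\frac\theta2{\rm KL}(\pi_s^*\|\pi_s)\Big]+\frac{2\kappa k^2}\theta h^2.\tag{5}$$

**Intuition.** If fewer than $j$ actions are pinned, all the others are light, so entropy has curvature at least $j+2$ on them. If $j$ actions are pinned, the others have total mass at most $\frac2{j+2}$, and Pinsker's inequality gives the same curvature. Thus $j^*_s$ pins make the curvature at state $s$, weighted by its occupancy, at least $\kappa$. Condition (2) says that this suffices to absorb the shift.

### 3.3 Two-Sided Policy Bounds

Deploy $u$, and let $\pi^0$ be the optimal entropy-regularized policy of the fixed MDP $(p_u,r_u)$. Put $B=6\alpha$ and
$$\mathcal X=\{\pi\in\Pi^\circ:\ e^{-B}\pi^0\le\pi\le e^B\pi^0\}.$$

**Theorem 2.** *Every PO policy $\pi^*$ lies in $\mathcal X$, and each row of $G_{\pi^*}$ is constant.*

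**Implications.** First, only actions with $\pi^0(a|s)\ge e^{-B}/(k+2)$ can be pinned, and each state has at most $(k+2)e^B$ of them. Second, on $\mathcal X$ the KL divergence is comparable to a fixed weighted squared norm, however small the entries of $\pi^0$ are. We write this norm and its dual as
$$\|\delta\|_0^2=\sum_{s,a}\frac{\delta(s,a)^2}{\pi^0(a|s)},\qquad\|e\|_*^2=\sum_{s,a}\pi^0(a|s)e(s,a)^2,$$
and use the same notation for single rows.

**Corollary 1.** *For every $h\in(0,1]$, the PO policies can be covered by $(C/h)^k$ balls of radius $Ch$. So they form a set of upper box dimension at most $k$, which is a single point if $k=0$.*

## 4 Pinned Ascent Algorithm

### 4.1 Multilevel Gradient Estimation

Fix integers $L,\Lambda$. For $0\le\ell\le L$, put $h_\ell=2^{-\ell}$ and $m_\ell=\Lambda4^{L-\ell}$. Let $E_\ell\subseteq\mathcal S\times\mathcal A$ contain, for each state, the $\min\{A,m_\ell\}$ most likely actions under $\pi^0$. Ties are broken in a fixed order, so $E_0\supseteq\dots\supseteq E_L$.

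Put $\tau=h_L/\Lambda$. Let $x^{s,a}$ be the policy $x$ with row $s$ replaced by $(1-\tau)x_s+\tau\mathbf 1_a$, where $\mathbf 1_a$ is the point mass at $a$. Define $x^{s,u}$ in the same way with $u$ in place of $\mathbf 1_a$. To *probe $x$ on $E$* is to deploy $x^{s,a}$ for all $(s,a)\in E$ and $x^{s,u}$ for all $s$, and to store the observed models.

Suppose that $\pi=x_\ell$ has been deployed, and that $x_i$ has been probed on $E_i$ for $i=0,\dots,\ell$. For $(s,a)\in E_0$, take the largest $i\le\ell$ with $(s,a)\in E_i$ and set
$$\hat g(s,a)=\big[\phi_\pi(x_i^{s,a})-\phi_\pi(x_i^{s,u})\big]/\tau.\tag{6}$$
Set $\hat g=0$ outside $E_0$. Let $\hat G$ be (4) with $\hat g$ in place of $g_\pi$.

**Proposition 1.** *If $\pi\in\mathcal X$, then*
$$\|\hat G-G_\pi\|_*^2\le\frac2{D^2}\Big[4n\kappa^2\tau^2+\frac\kappa{m_0}+\kappa^2\sum_{i<\ell}\frac{\|\pi-x_i\|^2}{m_{i+1}}\Big].$$

### 4.2 The Algorithm

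A *pattern* is a vector $(j_s)$ of nonnegative integers with sum at most $k$. A *level-$\ell$ cell* is a nonempty set $\mathcal X\cap\prod_s\mathcal B_s$, where $(j_s)$ is a pattern and $\mathcal B_s$ is a $(j_s,h_\ell)$-box whose intervals have the form
$$\tfrac1{j_s+2}+h_\ell\,[i,i+1],\qquad i\in\{0,\dots,2^\ell-1\}.$$
Cells with different descriptions count as different. The *parent* of a cell has the same pattern and pinned sets, and the enclosing intervals of the previous level. Each cell is a product over states of compact convex sets. Put $M=(1+\frac\kappa{2D})e^B$.

> **Algorithm 1 (Pinned Ascent).** Inputs: $L,\Lambda,N$.
>
> 1. Deploy $u$ and compute $\pi^0$.
> 2. For $\ell=0,\dots,L$ and each level-$\ell$ cell $\mathcal C$:
>    - Let $x_0,\dots,x_{\ell-1}$ be the outputs of the ancestors of $\mathcal C$. Choose any $\pi\in\mathcal C$.
>    - Repeat $N$ times: deploy $\pi$, probe it on $E_\ell$, form $\hat G$, and replace $\pi$ by
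>    $$\pi^+=\arg\max_{y\in\mathcal C}\ \langle\hat G,y-\pi\rangle-2M\|y-\pi\|_0^2.\tag{7}$$
>    - Deploy the last iterate, probe it on $E_\ell$, and record it as the output of $\mathcal C$.
> 3. Return the recorded output with the largest value $V$.

Apart from deployments, the algorithm solves one regularized MDP, and otherwise only linear systems and convex programs.

**Theorem 3 (Main result).** *Let Assumptions 1–3 hold, let $\lambda>0$ be arbitrary, and let $\kappa$ satisfy (2). For $\bar\epsilon\in(0,1]$, Algorithm 1 with the inputs of Appendix F returns an $\epsilon$-PO policy using at most*
$$C^{k+1}\min\big\{A\,\bar\epsilon^{\,-k/2},\ \bar\epsilon^{\,-\max\{1,k/2\}}\big\}\log^3(2/\bar\epsilon)$$
*deployments.*

**Comparison with existing works.** Theorem 3 has no dominance condition and no bias. If $\mu\ge0$, then $\kappa=2D$ gives $\theta\ge1/2$ and $k=0$ (Lemma 3). So the regime of Chen and Huang (2025) lies on the bottom step, where the bound is ${\rm poly}(1/D)\min\{A,1/\bar\epsilon\}\log^3(2/\bar\epsilon)$ and $\pi_{\min}$ does not appear. The feedback differs, however. We observe the induced model, while their method uses only an estimate of its value.

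**Intuition.** Level $\ell$ has about $h_\ell^{-k}$ cells. One of them locates $\pi^*$ to within $\mathcal O(h_\ell)$. A derivative measured there remains accurate enough for actions of probability below $\bar\epsilon/h_\ell^2$. So each cell probes only about $h_\ell^2/\bar\epsilon$ actions, and the level costs about $h_\ell^{2-k}/\bar\epsilon$. The coarsest level is the most expensive if $k<2$, and the finest if $k>2$.

## 5 Lower Bounds

**Theorem 4.** *Fix $n,D,\gamma$ and the positive ratios $\sigma=S_r/\lambda$ and $\epsilon_r/\lambda$. Consider randomized algorithms that return an $\epsilon$-PO policy with probability at least $2/3$ on every instance satisfying Assumptions 1–3, even with $\epsilon_p=S_p=0$.*

*(a) Suppose $k(\sigma)\ge1$, and fix $A\ge k(\sigma)+2$. There are $c,\lambda_0>0$ such that $c\,\bar\epsilon^{\,-k(\sigma)/2}$ deployments are necessary whenever $\lambda\le\lambda_0$ and $\bar\epsilon\le c$.*

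*(b) There is $c>0$ such that, whenever $e^{-1/(4\lambda)}\le\bar\epsilon\le c$, at least $c/\bar\epsilon$ deployments are necessary for some $A\le1/\bar\epsilon$.*

The function $k(\cdot)$ is nondecreasing and integer-valued, so its jumps are isolated. Suppose $\sigma$ is not a jump. If $\alpha$ and $\beta-\sigma$ are small enough, which holds for small $\epsilon_r,\epsilon_p,S_p$, then (2) allows a $\kappa$ with $k(\kappa)=k(\sigma)$. Theorems 3 and 4 then give:

**Corollary 2 (Exact exponents).** *In this regime, for fixed $A\ge k+2$ and small $\lambda$, the optimal exponent of $1/\bar\epsilon$ is exactly $k/2$. The optimal exponent in a bound that is uniform in $A$ and $\lambda$ is exactly $\max\{1,k/2\}$.*

For one state and $D=1$, the exponents are as follows.

| $S_r/\lambda$ | $(0,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ | $(5,6)$ |
|---|---|---|---|---|---|
| Fixed $A$ | $0$ | $1/2$ | $1$ | $3/2$ | $2$ |
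| Uniform in $A$ and $\lambda$ | $1$ | $1$ | $1$ | $3/2$ | $2$ |

## 6 Conclusion

Regularizer dominance is the bottom step of a staircase. On every step, entropy regularization makes a PO policy learnable from polynomially many deployments in $1/\epsilon$, independently of the number of actions. The exponent grows with the number of states, and Theorem 4 shows that it must.

Two questions remain open. For large $\epsilon_r,\epsilon_p$ or $S_p$, we only place the fixed-$A$ exponent between $k(\sigma)/2$ and $k(\kappa)/2$. We also count deployments with exact feedback and have not analyzed the number of sampled trajectories.

# Appendix

## A Related Works

**Performative optimality.** The closest work is Chen and Huang (2025). Our Theorems 1 and 2 are counterparts of their gradient dominance theorem and their policy lower bound. Basu et al. (2025) give a policy gradient method whose guarantee has an additive bias of order $1/(1-\gamma)$. Like their performance difference lemma, our Lemma 2 builds on Kakade and Langford (2002). In performative prediction, Miller et al. (2021) use a dominance condition to obtain convexity. Jagadeesan et al. (2022) drop convexity and obtain rates governed by a zooming dimension, which can be as large as the number of parameters.

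**Performative stability.** Anagnostides et al. (2026) show that finding a stable point is PPAD-hard just beyond the contraction threshold, already for quadratic losses. Farina and Perdomo (2026) and Mandal (2026) remove sensitivity conditions by passing to stable mixtures. These results concern stability rather than optimality.

**Techniques.** Gridding a few nonconcave directions at a cost of $\epsilon^{-k/2}$ goes back to Vavasis (1992). There the directions are fixed by a given matrix, while here they vary with the policy and entropy limits their number. The view that entropy-regularized problems have few effective degrees of freedom is related to Eldan (2018). Ordentlich and Weinberger (2005) give a different distribution-dependent refinement of Pinsker's inequality. Our allocation of probes follows the idea of multilevel Monte Carlo (Giles, 2008). Hiding a bump or a direction from an algorithm is classical (Nemirovski and Yudin, 1983).

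## B Supporting Lemmas

**Lemma 1 (Pinned Pinsker inequality).** *If $y,y'$ lie in a common $(j,h)$-box and $y$ is positive, then*
$$\|y'-y\|^2\le\frac2{j+2}{\rm KL}(y'\|y)+2j^2h^2.$$

*Proof.* Put $\delta=y'-y$, $y^t=y+t\delta$, $c=\frac1{j+2}$ and $F=\mathcal A\setminus T$. Taylor's formula gives
$${\rm KL}(y'\|y)=\int_0^1(1-t)\sum_a\frac{\delta_a^2}{y_a^t}\,dt.\tag{8}$$
If $|T|<j$, then $y^t_a\le c$ on $F$, so $\|\delta_F\|^2\le2c\,{\rm KL}(y'\|y)$.

If $|T|=j$, then $\sum_Fy_a^t\le1-jc=2c$. Cauchy–Schwarz in (8) gives $\|\delta_F\|_1^2\le4c\,{\rm KL}(y'\|y)$. Splitting $\delta_F$ into its positive and negative parts, and using $|\sum_F\delta_a|=|\sum_T\delta_a|\le jh$, we get
$$\|\delta_F\|^2\le\tfrac12\|\delta_F\|_1^2+\tfrac12\Big(\sum_F\delta_a\Big)^2\le2c\,{\rm KL}(y'\|y)+\tfrac12j^2h^2.$$
In both cases, adding $\|\delta_T\|^2\le jh^2$ finishes the proof. ∎

**Lemma 2 (Expansion).** *Let $\pi\in\Pi^\circ$. Each map $x\mapsto q_\pi^x(s,a)$, and hence $\phi_\pi$, is $\epsilon_q$-Lipschitz with an $S_q$-Lipschitz gradient.*

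*Suppose also that $\pi$ is positive. For $\pi'\in\Pi$, put $\delta=\pi'-\pi$ and $K=\sum_sd_{\pi'}(s){\rm KL}(\pi'_s\|\pi_s)$. Then*
$$U(\pi')-U(\pi)=\sum_sd_{\pi'}(s)\langle G_\pi(s,\cdot),\delta_s\rangle-K+R,\qquad|R|\le\frac\beta2\|\delta\|^2+2\alpha\|\delta\|\sqrt{2K}.\tag{9}$$

*Proof.* We have $\lambda H(\pi_s)=\lambda\log A-\lambda{\rm KL}(\pi_s\|u)$. So the regularized one-step rewards of $\pi$ lie in an interval of length $(1-\gamma)W$, and the entries of $v_\pi$ lie in an interval of length $W$. Subtracting its midpoint from $v_\pi$ changes $q_\pi^x$ by a constant and makes $\|v_\pi\|_\infty\le W/2$. The first claim now follows from Assumptions 1 and 2.

Write $d,d',p,p',g$ for $d_\pi,d_{\pi'},p_\pi,p_{\pi'},g_\pi$. The flow equation
$$d'(\tilde s)=(1-\gamma)\rho(\tilde s)+\gamma\sum_{s,a}d'(s,a)p'(\tilde s|s,a)$$
implies
$$(1-\gamma)[V(\pi')-V(\pi)]=\sum_sd'(s)\big[\langle\pi'_s,q_\pi^{\pi'}(s,\cdot)\rangle+\lambda H(\pi_s')-v_\pi(s)\big].$$
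Substitute $v_\pi(s)=\langle\pi_s,q_\pi^\pi(s,\cdot)\rangle+\lambda H(\pi_s)$ and $H(\pi'_s)-H(\pi_s)=-\langle\delta_s,\log\pi_s\rangle-{\rm KL}(\pi'_s\|\pi_s)$. This gives the identity in (9), with
$$\lambda R=\sum_s\Big(1-\frac{d'(s)}{d(s)}\Big)\langle g_s,\delta_s\rangle+\sum_{s,a}(d'-d)(s,a)\,(q_\pi^{\pi'}-q_\pi^\pi)(s,a)+\big[\phi_\pi(\pi')-\phi_\pi(\pi)-\langle g,\delta\rangle\big].$$
Let $Z=\sum_{s,a}|d'(s,a)-d(s,a)|$. The three terms are bounded in absolute value by $Z\epsilon_q\|\delta\|/D$, $Z\epsilon_q\|\delta\|$ and $S_q\|\delta\|^2/2$.

It remains to bound $Z$. We have
$$Z\le\sum_sd'(s)\|\delta_s\|_1+\sum_s|d'(s)-d(s)|.$$
The first sum is at most $\sqrt{2K}$, by the inequalities of Pinsker and Jensen. Subtracting the flow equations of $d'$ and $d$ bounds the second sum by $\gamma Z+\gamma\sqrt n\,\epsilon_p\|\delta\|$. Hence $(1-\gamma)Z\le\sqrt{2K}+\gamma\sqrt n\,\epsilon_p\|\delta\|$, which gives the bound on $R$. ∎

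**Lemma 3.** *If the constant $\mu$ of Chen and Huang (2025, Theorem 1) is nonnegative, then $\kappa=2D$ gives $\theta\ge1/2$ and $k=0$.*

*Proof.* Since $W\le(1+\lambda\log A)/(1-\gamma)$, the condition $\mu\ge0$ implies
$$D\ge\frac{6\gamma nW}{\lambda D}\Big[\frac{\epsilon_p\sqrt A+\gamma\epsilon_p^2\sqrt n}{1-\gamma}+S_p\Big]+\frac{S_r}{\lambda D^2}+\frac{4\epsilon_r(\sqrt A+\epsilon_p\sqrt n)}{\lambda D^2(1-\gamma)}.$$
Expanding $\beta+4\sqrt2\alpha$ gives six terms, each at most the corresponding term on the right. So $1-\theta\le(\beta+4\sqrt2\alpha)/(2D)\le1/2$. Also $k(2D)=0$ by (3). ∎

## C Proof of Theorem 1

Apply Lemma 2 with $\pi'=\pi^*$, and put $\zeta^2=2k^2h^2$. Since $j_s^*+2\ge\kappa/d_{\pi^*}(s)$, summing Lemma 1 over states gives $\|\delta\|^2\le2K/\kappa+\zeta^2$. Therefore
$$|R|\le(1-\theta)K+\frac\beta2\zeta^2+2\alpha\zeta\sqrt{2K}\le\Big(1-\frac\theta2\Big)K+\Big(\frac\beta2+\frac{4\alpha^2}\theta\Big)\zeta^2.$$
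By (2), $\beta\le\kappa$ and $16\alpha^2\le\kappa$, so the last coefficient is at most $\kappa/\theta$. Substituting into (9) proves (5). ∎

## D Proof of Theorem 2

**Step 1: $\pi^*\in\Pi^\circ$.** By (1),
$$\lambda\log A\le(1-\gamma)V(u)\le(1-\gamma)V(\pi^*)\le1+\lambda\log A-\lambda\sum_sd_{\pi^*}(s){\rm KL}(\pi^*_s\|u).$$
Assumption 3 then gives $\lambda{\rm KL}(\pi_s^*\|u)\le1/D$ for each $s$.

**Step 2: $\pi^*$ is positive and stationary.** Suppose $\pi^*(a|s)=0$, and replace $\pi_s^*$ by $(1-t)\pi_s^*+t\mathbf 1_a$. The entropy of this row increases by at least $t\log(1/t)-\mathcal O(t)$, while $d_\pi$ and $r_\pi$ change by $\mathcal O(t)$. By (1), the value increases for small $t$, which is a contradiction.

Now apply (9) to $\pi=\pi^*$ and $\pi'=\pi^*+t\delta$, with $\delta\in\mathcal L_0$ and $t\to0$. Both $K$ and $R$ are $\mathcal O(t^2)$. So $\sum_sd_{\pi^*}(s)\langle G_{\pi^*}(s,\cdot),\delta_s\rangle=0$ for every such $\delta$, and the rows of $G_{\pi^*}$ are constant.

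**Step 3: comparison with $\pi^0$.** Put $b(s,a)=\langle g_{\pi^*}(s,\cdot),\mathbf 1_a-\pi_s^*\rangle/d_{\pi^*}(s)$ and $Q^*=q_{\pi^*}^{\pi^*}+b$. By Step 2, $Q^*(s,a)-\lambda\log\pi^*(a|s)$ does not depend on $a$. Averaging under $\pi_s^*$ shows that it equals $v_{\pi^*}(s)$. Thus
$$\pi^*(a|s)=e^{(Q^*(s,a)-v_{\pi^*}(s))/\lambda},\qquad v_{\pi^*}(s)=\lambda\log\sum_ae^{Q^*(s,a)/\lambda}.$$
The optimal regularized values $Q^0,v^0$ of the fixed MDP satisfy the same equations with $\pi^0$ in place of $\pi^*$, and $Q^0=r_u+\gamma p_uv^0$ (Geist et al., 2019).

Write $Q^*=r_u+\gamma p_uv_{\pi^*}+e$. Lemma 2 and $\|\pi^*-u\|\le\sqrt n\le1/D$ give
$$\|e\|_\infty\le(1+\sqrt2)\epsilon_q/D\le3\lambda(1-\gamma)\alpha.$$
Log-sum-exp is nonexpansive in the sup norm, so
$$\|v_{\pi^*}-v^0\|_\infty\le\|Q^*-Q^0\|_\infty\le\|e\|_\infty+\gamma\|v_{\pi^*}-v^0\|_\infty.$$
Both differences are therefore at most $3\lambda\alpha$, and $\|\log\pi^*-\log\pi^0\|_\infty\le6\alpha$. ∎

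## E Proof of Proposition 1

Vectors in $\mathcal L_0$ have zero row sums, so $\langle\nabla\phi_\pi(x),x^{s,a}-x^{s,u}\rangle=\tau\nabla\phi_\pi(x)(s,a)$. Each of the two Taylor remainders in (6) is at most $S_q\tau^2$. Hence (6) differs from $\nabla\phi_\pi(x_i)(s,a)$ by at most $2S_q\tau$. These differences have squared $*$-norm at most $4nS_q^2\tau^2$.

The rest of the error has two sources.

- On $E_i\setminus E_{i+1}$ with $i<\ell$, we have $\pi^0\le1/m_{i+1}$ and $\|\nabla\phi_\pi(x_i)-g_\pi\|\le S_q\|x_i-\pi\|$.
- Outside $E_0$, we have $\pi^0\le1/m_0$ and $\|g_\pi\|\le\epsilon_q$.

The claim follows from $d_\pi\ge D$, $S_q/\lambda\le\kappa$ and $(\epsilon_q/\lambda)^2\le\kappa$. ∎

## F Proof of Theorem 3 and Corollary 1

**Counting cells.** There are at most $(n+1)^k$ patterns. Each of the at most $k$ slots of a pattern is either empty or holds a shortlisted action and an interval. This leaves at most $1+(k+2)e^B2^\ell$ choices per slot. So level $\ell$ has at most $(C2^\ell)^k$ cells.

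Fix a PO policy $\pi^*$ and write $\Delta(\pi)=U(\pi^*)-U(\pi)$. Call a cell *good* if it has pattern $j^*$ and contains $\pi^*$. By Theorem 2, every level has a good cell. The ancestors of a good cell are good.

**Lemma 4 (One step).** *There are moderate $C_1,C_2\ge1$ with the following property. Let $\pi$ lie in a good level-$\ell$ cell, and let $\pi^+$ be given by (7) with $\hat G=G_\pi+e$ for an arbitrary $e$. Then*
$$\Delta(\pi)+\|\pi-\pi^*\|^2\le C_1[\Delta(\pi)-\Delta(\pi^+)]+C_2(\|e\|_*^2+h_\ell^2).\tag{10}$$
*Moreover, $\Delta\le2Me^B$ on $\mathcal X$.*

*Proof.* Let $\pi,\pi'\in\mathcal X$ and $\delta=\pi'-\pi$. By (8),
$$\tfrac12e^{-B}\|\delta_s\|_0^2\le{\rm KL}(\pi_s'\|\pi_s)\le\tfrac12e^B\|\delta_s\|_0^2.\tag{11}$$
Lemma 1 with $j=0$ gives $\|\delta\|^2\le K/D$. So in (9),
$$|R|\le\Big(\frac\kappa{2D}+\sqrt{\frac\kappa{2D}}\Big)K\le\Big(1+\frac\kappa D\Big)K.$$
Combining this with (11) gives
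$$U(\pi')-U(\pi)\ge\sum_sd_{\pi'}(s)\big[\langle G_\pi(s,\cdot),\delta_s\rangle-M\|\delta_s\|_0^2\big].\tag{12}$$
At $\pi=\pi^*$ the inner products vanish by Theorem 2. Since $\|\delta_s\|_0^2\le2e^B$, this proves the last claim.

Problem (7) separates over states. Let $\Gamma_s\ge0$ be its optimal value at state $s$. Taking $\pi'=\pi^+$ in (12) and using Young's inequality gives
$$\Delta(\pi)-\Delta(\pi^+)\ge D\sum_s\Gamma_s-\frac{\|e\|_*^2}{4M}.\tag{13}$$

Now let $\delta=\pi^*-\pi$, $\nu=\theta e^{-B}/4$ and $t=\nu/(8M)$. The point $\pi+t\delta$ is feasible in (7), so
$$\Gamma_s/t\ge\langle\hat G(s,\cdot),\delta_s\rangle-\frac\nu4\|\delta_s\|_0^2\ge\langle G_\pi(s,\cdot),\delta_s\rangle-\frac\nu2\|\delta_s\|_0^2-\frac{\|e_s\|_*^2}\nu.$$
By (11), the KL term in (5) is at least $\nu\|\delta_s\|_0^2$. Theorem 1 therefore yields
$$\Delta(\pi)+\frac{\nu D}2\|\delta\|_0^2\le\frac1t\sum_s\Gamma_s+\frac{\|e\|_*^2}\nu+\frac{2\kappa k^2}\theta h_\ell^2.$$
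Bound $\sum_s\Gamma_s$ by (13), multiply by $2/(\nu D)\ge1$, and use $\|\delta\|\le\|\delta\|_0$. This gives (10). ∎

Taking $e=0$ in (10) and using $\Delta(\pi^+)\ge0$ shows that, throughout a good level-$\ell$ cell,
$$\|\pi-\pi^*\|^2\le C_1\Delta(\pi)+C_2h_\ell^2.\tag{14}$$

**Proof of Corollary 1.** Every PO policy lies in a level-$\ell$ cell that is good for it. By (14), all PO policies in such a cell lie in one ball of radius $\sqrt{C_2}\,h_\ell$. The cell count finishes the proof. ∎

**Correctness.** Let $L$ be the least integer with $3C_24^{-L}\le\bar\epsilon$, and let $N=\lceil C_1\log(2Me^B4^L)\rceil$. Follow the chain of ancestors of a good level-$L$ cell, with outputs $x_0,\dots,x_L$. We prove by induction that
$$\Delta(x_\ell)\le3C_2h_\ell^2,\qquad\|x_\ell-\pi^*\|^2\le4C_1C_2h_\ell^2.\tag{15}$$

Assume (15) at all levels below $\ell$, and let $\pi$ be an iterate at level $\ell$. We have $\sum_{i<L}1/m_{i+1}\le\frac4{3\Lambda}$ and $h_i^2/m_{i+1}=4h_L^2/\Lambda$. Hence
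$$\sum_{i<\ell}\frac{\|\pi-x_i\|^2}{m_{i+1}}\le\frac8{3\Lambda}\|\pi-\pi^*\|^2+\frac{32C_1C_2L}\Lambda h_L^2.$$
Also $\tau^2\le1/m_0=h_L^2/\Lambda$. By Proposition 1, the error $e=\hat G-G_\pi$ satisfies
$$\|e\|_*^2\le\frac{C_3(L+1)}\Lambda\big(\|\pi-\pi^*\|^2+h_L^2\big),$$
where $C_3$ is moderate and independent of $\Lambda$ and $\ell$.

Choose $\Lambda=\lceil C_2C_3(L+1)\rceil$. Then the terms $\|\pi-\pi^*\|^2$ in (10) cancel, leaving
$$\Delta(\pi^+)\le\Big(1-\frac1{C_1}\Big)\Delta(\pi)+\frac{2C_2}{C_1}h_\ell^2.$$
After $N$ steps, $\Delta(x_\ell)\le2Me^Be^{-N/C_1}+2C_2h_\ell^2\le3C_2h_\ell^2$. Then (14) gives the second half of (15).

In particular $\Delta(x_L)\le\bar\epsilon$, and the returned policy is at least as good as $x_L$.

**Cost.** The number of deployments is at most
$$1+(N+1)\sum_{\ell=0}^L(C2^\ell)^k\big(1+n+n\min\{A,\Lambda4^{L-\ell}\}\big).$$
Each of $L+1$, $N$ and $\Lambda$ is at most $C\log(2/\bar\epsilon)$, and $4^L\le12C_2/\bar\epsilon$. The two bounds in Theorem 3 follow from $2^{\ell k}\le2^{Lk}$ and $2^{\ell k}4^{L-\ell}\le2^{L\max\{k,2\}}$. ∎

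## G Proof of Theorem 4

Given a distribution $\bar d$ with entries at least $D$, take $\rho=p(\cdot|s,a)=\bar d$. Then $d_\pi(s)=\bar d(s)$ for all $\pi$.

The stronger coverage assumption of Chen and Huang (2025) can also be met. It is automatic for $n=1$, and for $n\ge2$ it forces $nD\le1-\gamma$. In that case, choose $\rho$ with $D\le(1-\gamma)\rho\le\bar d$ and take $p(\cdot|s,a)=(\bar d-(1-\gamma)\rho)/\gamma$.

For a positive policy $\bar\pi$, the base reward $\bar r=\frac12+\lambda\log\bar\pi$ gives
$$U(\pi)=\frac1{2\lambda}-\Phi(\pi),\qquad\Phi(\pi)=\sum_s\bar d(s){\rm KL}(\pi_s\|\bar\pi_s).$$
We perturb $\bar r$ in two ways.

### G.1 Part (a)

**A flat set of optima.** Write $k=k(\sigma)$, and let $\bar d$ attain the maximum in (3) at $\sigma$. Put $j_s=(\lceil\sigma/\bar d(s)\rceil-2)_+$. If $j_s\ge1$, then $(j_s+1)\bar d(s)<\sigma$.

Let $\bar\pi_s$ spread mass $1-\eta$ evenly over the first $j_s+1$ actions, and mass $\eta$ evenly over the rest. Choose $\eta>0$ and $\sigma'<\sigma$ so that $(j_s+1)\bar d(s)<(1-\eta)\sigma'$ whenever $j_s\ge1$.

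Let $\mathcal E\subset\mathcal L_0$ consist of the vectors supported on these first actions, and let $P$ be the orthogonal projection onto $\mathcal E$. Then $\dim\mathcal E=k$ and $P\bar\pi=0$. For $t\in\mathcal E$, define
$$\Psi(t)=\sum_s\bar d(s)\log\sum_a\bar\pi(a|s)e^{t(s,a)/\bar d(s)},\qquad\pi^t(a|s)\propto\bar\pi(a|s)e^{t(s,a)/\bar d(s)}.$$
Then $\nabla\Psi(t)=P\pi^t$. The Hessian of $\Psi$ at $0$ is the quadratic form
$$t\mapsto\sum_s\frac{(1-\eta)\|t_s\|^2}{(j_s+1)\bar d(s)},$$
which exceeds $\|t\|^2/\sigma'$ for $t\ne0$. So $\Psi$ is $(1/\sigma')$-strongly convex on some ball $\|t\|\le\omega$. Shrink $\omega$ so that $2\omega\sqrt{nA}\le\min\{1,\epsilon_r/\lambda\}$.

For $z\in\mathcal E$, put
$$F(z)=\max_{t\in\mathcal E,\ \|t\|\le\omega}\ \langle t,z\rangle-\Psi(t).$$
By conjugate duality, $F$ is $\omega$-Lipschitz with a $\sigma'$-Lipschitz gradient. Also $F\ge0$, $F(0)=0$ and $\nabla F(0)=0$. The Gibbs variational principle gives $F(P\pi)\le\Phi(\pi)$ for all $\pi$, with equality at $\pi^t$ whenever $\|t\|\le\omega$.

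If $\|z\|<\omega/\sigma'$, the maximizer $t=\nabla F(z)$ is interior, so $z=P\pi^t$. Thus the maximizers of $F(P\pi)-\Phi(\pi)$ project onto a set containing a $k$-dimensional ball.

**Hiding a bump.** The function $b(y)=\frac18(1-\|y\|^2)_+^2$ is $1$-Lipschitz with a $1$-Lipschitz gradient. Define $h$ by $(\sigma-\sigma')h^2/8=2\bar\epsilon$. For small $\bar\epsilon$, we have $h\le1$ and $\sigma h\le\omega$.

Let $\mathcal Z$ be a maximal $2h$-separated subset of the ball $\|z\|\le\omega/(2\sigma')$ in $\mathcal E$. Comparing volumes gives $|\mathcal Z|\ge(\omega/(4\sigma'h))^k$. For $z\in\mathcal Z$, define
$$r_\pi^z(s,a)=\bar r(s,a)+\lambda\psi_z(\pi),\qquad\psi_z(\pi)=F(P\pi)+(\sigma-\sigma')h^2\,b\Big(\frac{P\pi-z}h\Big).$$
Each entry has an $S_r$-Lipschitz gradient. The whole map has Lipschitz constant at most $2\lambda\omega\sqrt{nA}\le\epsilon_r$. Since $\bar\pi$ and $\psi_z$ do not depend on $\lambda$, the rewards lie in $[0,1]$ for all sufficiently small $\lambda$.

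On instance $z$, we have $U=\frac1{2\lambda}-\Phi+\psi_z$. Its maximum is $\frac1{2\lambda}+2\bar\epsilon$, while $U(\pi)\le\frac1{2\lambda}$ whenever $\|P\pi-z\|\ge h$.

Fix the random seed of an algorithm that makes $Q$ deployments, and run it on the instance without a bump. Its deployments and its output meet at most $Q+1$ of the disjoint sets $\{\pi:\|P\pi-z\|<h\}$. On every other instance $z$, it sees the same observations and fails. Averaging over $z$ and the seed gives $(Q+1)/|\mathcal Z|\ge2/3$. Since $h$ is proportional to $\sqrt{\bar\epsilon}$, this proves (a). ∎

### G.2 Part (b)

Put $\omega=\min\{1,\epsilon_r/\lambda\}$ and $m=\lfloor\omega^2/(65n\bar\epsilon)\rfloor$. Take $\bar d$ uniform, the actions $0,\dots,m$, and $\bar\pi_s=(\frac12,\frac1{2m},\dots,\frac1{2m})$.

Let $\mathcal E$ be the $(m-1)$-dimensional space of zero-sum vectors supported on actions $1,\dots,m$. Draw $\xi$ uniformly from its unit sphere. At one state $s_1$, add $\lambda\omega\langle\xi,\pi_{s_1}\rangle$ to the reward of action $0$. Assumptions 1 and 2 hold. The condition on $\bar\epsilon$ gives $\lambda\le1/4$ and $\lambda\log(2m)\le1/4$, so the rewards lie in $[0,1]$.

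The other states are best left at $\bar\pi$. Up to an additive constant, the contribution of $y=\pi_{s_1}$ to $nU$ is
$$f(y)=\omega y_0\langle\xi,y\rangle-{\rm KL}(y\|\bar\pi_{s_1}).$$
Take $y=\bar\pi_{s_1}+\frac\omega{8m}\xi$ and bound KL by the $\chi^2$-divergence. This shows that $\max f\ge\omega^2/(32m)$.

Fix the seed of an algorithm that makes $Q$ deployments, and treat its output $\hat y$ at $s_1$ as one more query. Each query reveals one linear measurement of $\xi$. Let $\xi_\parallel$ be the projection of $\xi$ onto the subspace of $\mathcal E$ spanned by the measured directions.

Given the past, the unmeasured part of $\xi$ is uniform on a sphere in the orthogonal complement. By induction on the number of queries, $\mathbb E\|\xi_\parallel\|^2\le(Q+1)/(m-1)$. If $Q+1\le(m-1)/128$, Markov's inequality gives $\|\xi_\parallel\|^2\le1/32$ with probability at least $3/4$.

We have $\langle\xi,\hat y\rangle=\langle\xi_\parallel,\hat y\rangle$. On the event above, the Gibbs principle and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give
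$$f(\hat y)\le\log\sum_a\bar\pi(a|s_1)e^{\omega\hat y_0\xi_\parallel(a)}\le\frac{\omega^2\|\xi_\parallel\|^2}{2m}\le\frac{\omega^2}{64m}.$$
The output then has a gap in $U$ of at least $\omega^2/(64mn)>\bar\epsilon$. So success with probability $2/3$ requires $Q+1>(m-1)/128$, which proves (b). ∎

## H The Quadratic Regularizer Has No Staircase

Chen and Huang (2025) outline how their results under dominance extend to the regularizer $\frac\lambda2\|d_\pi\|^2$. Beyond dominance, the two regularizers are not interchangeable. With one state, the quadratically regularized value is
$$V^{\rm quad}(\pi)=\frac{\langle\pi,r_\pi\rangle}{1-\gamma}-\frac\lambda2\|\pi\|^2.$$

**Proposition 2.** *Suppose $S_r>(1-\gamma)\lambda$ and $\epsilon_r>0$. There is $c>0$, independent of $A$, such that maximizing $V^{\rm quad}$ to accuracy $c/A^2$ with probability $2/3$ requires at least $2^A/3-1$ deployments.*

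*Proof.* Put $S'=(1-\gamma)\lambda$, $\omega=\min\{S',\epsilon_r/2,1/2\}/A$ and $h=\omega\min\{1/(4S'),1/S_r\}$. On $\mathcal L_0$, define
$$F(z)=\max_{\|t\|\le\omega}\ \langle t,z\rangle-\frac{\|t\|^2}{2S'}.$$
This function is $\omega$-Lipschitz with an $S'$-Lipschitz gradient. It satisfies $0\le F(z)\le\frac{S'}2\|z\|^2$, with equality on the right when $\|z\|\le\omega/S'$.

That ball lies in $\Pi-u$ and contains a $2h$-separated set $\mathcal Z$ of size at least $2^{A-1}$. For $z\in\mathcal Z$, give every action the reward
$$r^z_\pi=F(\pi-u)+(S_r-S')h^2\,b\Big(\frac{\pi-u-z}h\Big).$$
These rewards lie in $[0,1]$ and satisfy Assumptions 1 and 2.

Without the bump, $V^{\rm quad}$ is maximized at every point of $u+\mathcal Z$. The bump raises the maximum by $(S_r-S')h^2/(8(1-\gamma))$, which equals $2c/A^2$ for a constant $c$ independent of $A$. The counting argument of Appendix G.1 gives $Q+1\ge\frac23\,2^{A-1}$. ∎

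Uniformly in $A$, the quadratic regularizer therefore costs $\exp(\Omega(\epsilon^{-1/2}))$ deployments as soon as $S_r>(1-\gamma)\lambda$. By Theorem 3, entropy costs polynomially many at every ratio.
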